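# Thin Junction Trees by Likelihood Comparison: A Short Proof of the Chechetka–Guestrin Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Chechetka and Guestrin that strongly connected junction trees of constant treewidth can be learned with polynomial time and sample complexity, even when the tree only approximates the distribution. The original argument certifies every independence that the learner might use, by bounding the mutual information of large sets in terms of small ones. We avoid this step by letting the learner return the most likely tree that passes its tests. It then suffices to show that the true tree passes. The resulting theorem needs a weaker connectivity hypothesis, has smaller error and running time, and keeps the same sample bound.

## 1 Introduction

A probabilistic model learned from data is most useful when **exact inference** in it is affordable. Junction trees of small treewidth $k$ have this property, but their structure is hard to find. For $k=1$ the most likely structure is a maximum spanning tree [5]. For $k>1$ finding it is NP-hard [10].

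Narasimhan and Bilmes [11] obtained PAC guarantees for strongly connected models, assuming that entropies of arbitrarily large sets can be estimated. Chechetka and Guestrin [4] removed that assumption. Their main result [4, Theorem 12] concerns a distribution on $n$ variables that has a $(k+3)(\varepsilon+2\Delta)$-strongly connected $\varepsilon$-junction tree. It says that a $kn(\varepsilon+2\Delta)$-junction tree can then be found, with probability $1-\gamma$, from $U$ samples in time $O(n^{2k+3}U)$, where $U$ is the polynomial bound (6) below.

Their learner accepts any tree that a greedy search assembles from the results of independence tests. The analysis must therefore control the tests at every candidate separator, including the false ones. We choose among the trees by likelihood, and analyze the tests only at the true separators. This paper provides:

- A complete proof of the learnability theorem that uses no local-to-global information bound, no submodular minimization and no analysis of a greedy search.
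- Better parameters (Theorem 10). An $(\varepsilon+2\Delta)$-strongly connected $\varepsilon$-junction tree suffices, the output is an $n(\varepsilon+\Delta)$-junction tree with $KL$ divergence at most $n(\varepsilon+\Delta)$, and the time is $O(n^{2k+1}U)$.

Sections 2–4 contain the proof. Section 5 is an optional extension. Section 6 explains how the algorithm of [4] inherits the guarantee when its unspecified choices are made by likelihood.

## 2 Junction trees of bounded treewidth

Let $P$ be a distribution over a set $V$ of $n>k$ variables, each taking at most $R$ values. In running times, $k\ge1$ and $R\ge2$ are constants. Logarithms are natural. We write $H$ for entropy and
$$I(A,B\mid S)=H(A\cup S)+H(B\cup S)-H(A\cup B\cup S)-H(S)$$
for conditional mutual information. It is nonnegative and cannot increase when $A$ or $B$ shrinks.

**Definition 1.** A **junction tree** $T$ on $V$ is a tree whose nodes, called **cliques**, are sets covering $V$, such that the cliques containing any one variable form a connected subtree (the **running intersection property**). The **separator** of an edge is the intersection of its two cliques.

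As in [4], all junction trees are maximal of treewidth $k$: separators have size $k$ and cliques have size $k+1$. (A clique of size $k$ would be redundant and can be contracted into a neighbor.) Deleting an edge with separator $S$ leaves two subtrees. The variables they cover, with $S$ removed, are the two **sides** of the edge. The sides are nonempty and partition $V\setminus S$.

**Definition 2.** $T$ is an **$\varepsilon$-junction tree** for $P$ if $I(A,B\mid S)\le\varepsilon$ for every edge with separator $S$ and sides $A,B$.

**Definition 3** ([4]). $T$ is **$\alpha$-strongly connected** if

- (a) different edges have different separators, and
- (b) $I(X,Y\mid S)>\alpha$ for every separator $S$ of $T$, every clique $C$, and every partition of $C\setminus S$ into two nonempty sets $X,Y$.

**Rooted notation.** Choose a root $C_1$ and number the cliques so that parents precede children. Let $S_1$ be any $k$-subset of $C_1$. For $i>1$, let $S_i$ be the separator between $C_i$ and its parent. Write $C_i=S_i\cup\{x_i\}$. By running intersection, $C_i$ is the topmost clique containing $x_i$. So the $x_i$ list $V\setminus S_1$ without repetition, and there are $n-k$ cliques.

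Let $Q_i$ be the set of all $x_j$ with $C_j$ in the subtree rooted at $C_i$. Then $Q_1=V\setminus S_1$, and for $i>1$ the set $Q_i$ is the lower side of the edge above $C_i$. Moreover,
$$Q_i\setminus\{x_i\}=\bigsqcup_{j\text{ child of }i}Q_j. \tag{1}$$

The **projection** of $P$ on $T$ is $P_T=\prod_C P(C)/\prod_S P(S)$, with one factor for each clique and each edge. Define
$$\operatorname{cost}(T)=\sum_C H(C)-\sum_S H(S)=H(S_1)+\sum_i H(x_i\mid S_i). \tag{2}$$
Taking the expectation of $\log(P/P_T)$ gives $KL(P,P_T)=\operatorname{cost}(T)-H(V)$. The next lemma lets us pass between this quantity and Definition 2 in both directions.

**Lemma 4.** *(i) If $T$ is an $\varepsilon$-junction tree, then $KL(P,P_T)\le n\varepsilon$. (ii) If $KL(P,P_T)\le\eta$, then $T$ is an $\eta$-junction tree.*

*Proof.* For $i>1$ let $W_i=(C_1\cup\dots\cup C_{i-1})\setminus S_i$. Subtracting the chain rule for $H(V)$ from (2) gives
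$$\operatorname{cost}(T)-H(V)=\sum_{i>1}I(x_i,W_i\mid S_i). \tag{3}$$
Since $x_i$ and $W_i$ lie on opposite sides of the edge above $C_i$, this proves (i).

Equation (3) also shows that the cost of any junction tree is at least the entropy of the variables it covers. Apply this to the two subtrees left by deleting an edge with separator $S$ and sides $A,B$:
$$\operatorname{cost}(T)\ge H(A\cup S)+H(B\cup S)-H(S)=H(V)+I(A,B\mid S).$$
This proves (ii). ∎

## 3 Structure learning

Throughout this section, $T^*$ is an unknown $(\varepsilon+2\Delta)$-strongly connected $\varepsilon$-junction tree for $P$. We first suppose that entropy estimates $\hat H$ are available, with
$$|\hat H(Z)-H(Z)|\le\Delta/4\qquad\text{whenever }|Z|\le2k+2. \tag{4}$$
Section 4 obtains them from data. A hat on any other quantity means that it is computed from $\hat H$. In particular, every value of $\hat I$ used below has error at most $\Delta$.

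### 3.1 Local tests at the true separators

Fix the threshold $\delta=\varepsilon+\Delta$ and a $k$-set $S$. Call a set $Z\subseteq V\setminus S$ with $2\le|Z|\le k+1$ **tied** if $\hat I(X,Y\mid S)>\delta$ for every partition of $Z$ into two nonempty sets $X,Y$. The **blocks** of $S$ are the connected components of the hypergraph on $V\setminus S$ whose hyperedges are the tied sets. This is the partitioning rule of [4], with test sets one element smaller.

**Lemma 5.** *If $S$ is the separator of an edge of $T^*$ with sides $A,B$, then the blocks of $S$ are exactly $A$ and $B$.*

*Proof.* A test set $Z$ that meets both sides is not tied, because
$$\hat I(Z\cap A,Z\cap B\mid S)\le I(A,B\mid S)+\Delta\le\delta.$$
So no block meets both sides.

For each clique $C$, the set $C\setminus S$ is a singleton or is tied, since by (b) each of its partitions has $\hat I>(\varepsilon+2\Delta)-\Delta=\delta$. By (a), the separator of any other edge is a $k$-set different from $S$, so the two cliques of that edge share a variable outside $S$. Hence, in each of the two subtrees, all the sets $C\setminus S$ lie in a single block. ∎

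We may therefore discard the blocks of any $S$ that does not have exactly two. Adding pairs to serve as roots, we form the list
$$\mathbb L=\{(S,Q): S\text{ has exactly two blocks and }Q\text{ is one of them}\}\ \cup\ \{(S,V\setminus S):|S|=k\}.$$
By Lemma 5, $\mathbb L$ contains every pair $(S_i,Q_i)$ of $T^*$. It may also contain false pairs, about which we need to prove nothing.

### 3.2 Finding the cheapest tree by dynamic programming

**Definition 6.** A **decomposition** of $(S,Q)\in\mathbb L$ consists of a variable $x\in Q$ and a possibly empty family $\mathbb D\subseteq\mathbb L$ of pairs $(S',Q')$, such that each $S'$ is contained in $S\cup\{x\}$ and the sets $Q'$, one for each pair, partition $Q\setminus\{x\}$.

Minimizing over decompositions, with $\min\emptyset=\infty$, set
$$c(S,Q)=\min_{(x,\mathbb D)}\Big[\hat H(x\mid S)+\sum_{(S',Q')\in\mathbb D}c(S',Q')\Big]. \tag{5}$$
When this value is finite, a minimizer defines a tree $T(S,Q)$. Its root is the clique $S\cup\{x\}$, which is joined to the roots of the trees $T(S',Q')$ for $(S',Q')\in\mathbb D$.

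> **Algorithm 1.** *Input:* $V$, $k$, estimates $\hat H$, threshold $\delta$.
>
> 1. Compute the blocks of every $k$-set and form $\mathbb L$.
> 2. Evaluate (5) for all pairs in $\mathbb L$, by increasing $|Q|$.
> 3. Choose $S$ minimizing $\hat H(S)+c(S,V\setminus S)$ and return $\hat T=T(S,V\setminus S)$. Fail if the minimum is infinite.

Step 1 makes $O(n^{2k+1})$ tests of constant size and finds the components in time linear in that number. In step 2, each $k$-set occurs in at most three pairs. Given $S$ and $x$, there are thus at most $3(k+1)$ possible members of $\mathbb D$, and we try all subfamilies, checking each in time $O(n)$. Step 2 takes $O(n^{k+2})$ time. Given the estimates, the total is $O(n^{2k+1})$.

**Lemma 7.** *Algorithm 1 returns a junction tree $\hat T$ on $V$ with $\widehat{\operatorname{cost}}(\hat T)\le\widehat{\operatorname{cost}}(T^*)$.*

*Proof.* We show by induction on $|Q|$ that if $c(S,Q)<\infty$, then $T(S,Q)$ is a junction tree on $S\cup Q$ with estimated cost $\hat H(S)+c(S,Q)$.

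Let $C=S\cup\{x\}$ be its root. The sets $Q'$ are disjoint from $C$ and from one another. So a subtree $T(S',Q')$ shares with the rest of the tree exactly the variables of $S'$, and these lie both in its root and in $C$. Running intersection therefore holds, and the new edge has separator $S'$. The estimated cost is
$$\hat H(C)+\sum_{(S',Q')\in\mathbb D}\Big[\big(\hat H(S')+c(S',Q')\big)-\hat H(S')\Big]=\hat H(S)+c(S,Q).$$

Now root $T^*$. Its pairs all lie in $\mathbb L$, and by (1), $x_i$ and the pairs of the children of $C_i$ form a decomposition of $(S_i,Q_i)$. Applying (5) from the leaves upward gives
$$\hat H(S_1)+c(S_1,V\setminus S_1)\le\hat H(S_1)+\sum_i\hat H(x_i\mid S_i)=\widehat{\operatorname{cost}}(T^*).$$
Step 3 does at least as well as $S_1$. ∎

### 3.3 Quality of the result

**Proposition 8.** *Under (4), $KL(P,P_{\hat T})\le n(\varepsilon+\Delta)$, and $\hat T$ is an $n(\varepsilon+\Delta)$-junction tree.*

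*Proof.* A cost has fewer than $2n$ entropy terms, so its estimate has error at most $n\Delta/2$. Lemma 7 then gives $\operatorname{cost}(\hat T)\le\operatorname{cost}(T^*)+n\Delta$. Subtracting $H(V)$ and using Lemma 4(i),
$$KL(P,P_{\hat T})\le KL(P,P_{T^*})+n\Delta\le n(\varepsilon+\Delta).$$
Lemma 4(ii) gives the second claim. ∎

## 4 Sample complexity

Let $\hat H$ be the entropy of the empirical distribution of $U$ independent samples. Minimizing estimated cost is then the same as maximizing likelihood. The following standard estimate is essentially due to Höffgen [8]. We take $0<\gamma<1$ and $0<\Delta\le1$. For larger $\Delta$, the sample size for $\Delta=1$ already gives (4).

**Lemma 9.** *Condition (4) holds with probability at least $1-\gamma$ for a sample size*
$$U=O\!\left(\frac{R^{4k+4}}{\Delta^2}\,\log^2\!\Big(\frac{R^{2k+2}}{\Delta^2}\Big)\,\log\frac{R^{2k+2}n^{2k+2}}{\gamma}\right). \tag{6}$$

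*Proof.* Put $M=R^{2k+2}$, $a=4M/\Delta$ and $t=1/(2a\log a)$. Take $U=\lceil\log(2Mn^{2k+2}/\gamma)/(2t^2)\rceil$, which satisfies (6).

There are at most $n^{2k+2}$ nonempty sets $Z$ in (4), each with at most $M$ joint values. By Hoeffding's inequality, the frequency of a given value differs from its probability by more than $t$ with probability at most $2e^{-2Ut^2}$. So, with probability at least $1-\gamma$, all these frequencies are accurate to within $t$.

The function $\varphi(p)=-p\log p$ increases on $[0,1/e]$, and $|\varphi(p)-\varphi(q)|\le\varphi(|p-q|)$ for $p,q\in[0,1]$ with $|p-q|\le1/2$ [6, proof of Theorem 17.3.3]. Since $t<1/e$ and $2\log a\le a$, each entropy has error at most
$$M\varphi(t)=M\,\frac{\log(2a\log a)}{2a\log a}\le\frac Ma=\frac\Delta4. \qquad\blacksquare$$

**Theorem 10.** *Suppose $P$ has an $(\varepsilon+2\Delta)$-strongly connected $\varepsilon$-junction tree of treewidth $k$. Algorithm 1, with $\delta=\varepsilon+\Delta$ and $U$ samples as in Lemma 9, runs in time $O(n^{2k+1}U)$. With probability at least $1-\gamma$, it returns an $n(\varepsilon+\Delta)$-junction tree $\hat T$ of treewidth $k$ with $KL(P,P_{\hat T})\le n(\varepsilon+\Delta)$.*

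*Proof.* Combine Lemma 9 and Proposition 8. The algorithm uses the entropies of $O(n^{2k+1})$ sets of constant size, each computed in time $O(U)$. ∎

This implies the guarantee of [4, Theorem 12] for every $k\ge1$. Its hypothesis implies ours, the sample bound is the same, and $n(\varepsilon+\Delta)\le kn(\varepsilon+2\Delta)$. The PAC statement [4, Corollary 13] follows too, with $n^2/\beta^2$ in place of $n^4/\beta^2$ in the sample bound for small $\beta$.

**Corollary 11.** *Suppose $P$ has an $\alpha$-strongly connected $0$-junction tree of treewidth $k$. Let $0<\beta<\alpha n$ and $\rho=2+n/\beta$. For fixed $k$ and $R$, a $\beta$-junction tree $\hat T$ with $KL(P,P_{\hat T})\le\beta$ can be found with probability at least $1-\gamma$, using $U=O(\rho^2\log^2\rho\,\log(n/\gamma))$ samples and $O(n^{2k+1}U)$ time.*

*Proof.* Apply Theorem 10 with $\varepsilon=0$ and $\Delta=\min\{1,\beta/(2n)\}$. Then $2\Delta<\alpha$ and $n\Delta\le\beta$. ∎

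## 5 Repeated separators

Condition (a) comes from the hypothesis stated in [4, Lemma 10]. Two changes to the algorithm make it unnecessary. First, keep the blocks of every $k$-set in $\mathbb L$. Second, allow in (5) only decompositions of the following form: for some family $\mathbb F$ of $k$-subsets of $S\cup\{x\}$, the family $\mathbb D$ consists of *all* $(S',Q')\in\mathbb L$ with $S'\in\mathbb F$ and $Q'\subseteq Q\setminus\{x\}$.

**Proposition 12.** *With these changes, Theorem 10 and Corollary 11 hold without condition (a).*

*Proof.* For each $S$ there are at most $2n$ choices of $(Q,x)$, and for each of these there are $2^{k+1}$ choices of $\mathbb F$. The time bound is therefore unchanged. It remains to show that the recursion can build a tree with the same cliques and separators as $T^*$.

Let $G$ be the graph joining variables that share a clique of $T^*$. We claim that the blocks of a separator $S$ of $T^*$ are the components of $G-S$. Each $C\setminus S$ lies in one block by (b), so each component does too. If $u,v$ lie in different components, then the path from a clique containing $u$ to one containing $v$ has an edge with separator $S$. Otherwise every separator on that path would contain a variable outside $S$, and these variables would connect $u$ to $v$. So $u,v$ are on opposite sides of such an edge, and as in Lemma 5, no tied set contains both.

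Root $T^*$. While some $C_i$ with $i>1$ has a child $C_j$ with $S_j=S_i$, reattach $C_j$ to the parent of $C_i$. This preserves running intersection and all separators, and it terminates because total depth decreases. Afterwards $x_i\in S_j$ whenever $i>1$ and $C_j$ is a child of $C_i$. Hence each side $Q_i$ with $i>1$ is connected in $G$, and so is a block of $S_i$.

At a clique $C_i$, let $\mathbb F$ be the set of its children's separators, and consider $S'=C_i\setminus\{y\}\in\mathbb F$. If a child has $S_j\ne S'$, then $y\in S_j$. So $Q_j$ lies in the block of $S'$ that contains $y$, and that block is not inside $Q_i\setminus\{x_i\}$. By (1), $\mathbb D$ consists exactly of the children's pairs. The proofs of Lemma 7 and Proposition 8 now apply. ∎

## 6 Relation to prior work and conclusions

The closest work is [4], and we know of no later simplification of its argument. That argument passes through three results:

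- a bound on the mutual information of large sets from local tests [4, Lemma 4];
- a bound on the error of the partition at an arbitrary candidate separator [4, Lemma 7];
- a guarantee that greedy exact cover succeeds under strong connectivity [4, Lemma 10].

Our proof needs none of them. The first two are replaced by the cost comparison in Proposition 8. The third disappears because keeping only two-block separators makes each exact cover instance constant in size. The table compares the resulting bounds. The $KL$ entry for [4] is obtained through Lemma 4(i).

| | [4, Theorem 12] | Theorem 10 |
|---|---|---|
| connectivity required | $(k+3)(\varepsilon+2\Delta)$ | $\varepsilon+2\Delta$ |
| information across an output edge | $kn(\varepsilon+2\Delta)$ | $n(\varepsilon+\Delta)$ |
| $KL$ divergence of the projection | $kn^2(\varepsilon+2\Delta)$ | $n(\varepsilon+\Delta)$ |
| samples | (6) | (6) |
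| time | $O(n^{2k+3}U)$ | $O(n^{2k+1}U)$ |

Our selection rule can also be used within Algorithm 3 of [4]. That algorithm tests sets of size up to $k+2$, for which Lemma 5 holds with the same proof. It leaves open the order in which variables and list entries are tried, and the choice of the final pair $(S,V\setminus S)$. Evaluate (5) on its two-block separators and root pairs, let its greedy check try the minimizing $x$ and the members of $\mathbb D$ first, and choose the final pair as in our step 3. It then returns $\hat T$, within its original time bound. Our analysis relies on this rule and makes no claim about other scanning orders.

Several ingredients are borrowed. The local tests, and the observation that they never join opposite sides of a true separator, are from [4]. The recursion over separator–component pairs is due to Arnborg, Corneil and Proskurowski [1] and was used for learning in [11, 4]. The bound in Lemma 4(i) is from [11]. Kangas, Niinimäki and Koivisto [9] optimize a score by a similar recursion over all subsets, in exponential time. Optimizing over bounded-degree trees whose splits come from a given list is a technique from phylogenetics [2, 3]. Restricting the candidates before scoring them is familiar in Bayesian network learning [7], and comparing scores through uniform entropy estimates is the usual analysis of the Chow–Liu algorithm [5, 8].

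Our contribution is the observation that these ingredients alone prove the learnability theorem. The tests need only produce a short list that contains the true tree, and the likelihood then guarantees the quality of the output.
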